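# The Price of Free Exploration: How Much Regret Remains in Heterogeneous Cooperative Multi-agent Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies cooperative bandits with $M$ agents and $K$ arms, where each mean reward is an unknown arm-specific value plus a privately known agent-specific value. An arm is *free* if it is optimal for some agent. Wang et al. [2023] gave an algorithm whose logarithmic regret term is four times the asymptotic lower bound and whose additive term is at least of order $M^2K^2/\Delta_{\min}^2$, where $\Delta_{\min}$ is the smallest gap. We give an anytime algorithm whose regret, at every horizon, is at most the logarithmic lower-bound term with coefficient one plus a horizon-independent remainder. When all arms are free, its regret is $O(K\log(e+M/K)/\Delta_{\min})$ plus a start-up cost that is nearly linear in $M$. A new lower bound shows that, for $M\geqslant 2K$, the first of these terms is optimal up to a universal constant and the second up to a squared logarithm. The same algorithm has worst-case regret $O(\sqrt{MKT})$ plus a start-up cost. With a larger start-up cost, all these upper bounds hold with $O(MK\log^2(2MT))$ broadcasts.

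## 1 INTRODUCTION

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $K$ arms with unknown means. Its *regret* is the reward lost relative to always pulling the best arm. A learner that performs well on every instance must keep testing inferior arms, so its regret grows logarithmically in the horizon $T$ [Lai and Robbins, 1985].

Cooperation among agents with different preferences can remove part of this cost. Wang et al. [2023] formalized the effect in the multi-agent multi-armed bandit with heterogeneous rewards (`MA2B-HR`). There, agent $i$ has mean reward $\mu(k)+\nu^{(i)}(k)$ on arm $k$. The first term is common and unknown, and the second is known to agent $i$ alone. An agent pulling its own best arm produces observations at no regret, and every other agent can use them. The `FreeExp` algorithm of Wang et al. pays only a finite regret on such free arms.

That result leaves two quantities undetermined. The first is the cost of the non-free arms, where the finite-time bound exceeds the lower bound by a factor of four and a $\log\log T$ term. The second is the size of the finite regret on free arms. Asymptotic lower bounds say nothing about it, although it is the entire regret when all arms are free. This paper addresses both with one algorithm.

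### 1.1 CONTRIBUTIONS

**Algorithm design:** Section 3 presents `RatchetUCB`. Its index can only fall when observations arrive, and rises slowly with time. The algorithm needs neither the horizon nor the gaps, and no agent transmits its agent-specific means.

**Regret upper bound:** Theorem 4.3 bounds the regret by $c^*\log T+O(1)$, where $c^*$ is the constant in the asymptotic lower bound. The remainder is explicit up to a universal factor. For free arms, it replaces $M^2K^2/\Delta_{\min}^2$ by $K\log(e+M/K)/\Delta_{\min}$.

**Regret lower bound:** Theorem 4.1 shows that this finite regret is unavoidable, even for a central planner who knows all agent-specific means and knows that all arms are free.

**Worst-case regret and communication:** Theorem 4.4 gives the minimax rate. Proposition 4.5 gives a polylogarithmic number of broadcasts, which answers the question on sublinear communication raised by Wang et al. [2023, Section 6].

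### 1.2 TECHNICAL COMPARISON TO THE PRIOR WORK

Table 1: Regret guarantees with unit variance and $b=1$. The first two rows concern constrained arm sets, a special case of `MA2B-HR`. Here $\delta<\Delta_{\min}/4$ and $\Lambda=\log(MK(1+1/\Delta_{\min}))$.

| | General instance | All arms free |
|---|---|---|
| `CO-UCB` [Yang et al., 2022] | $O(\log T)$ | $O(\log T)$ |
| `KL-UCB` [Baek and Farias, 2021] | $c^*\log T+o(\log T)$ | $O(\log\log T)$ |
| `FreeExp` [Wang et al., 2023] | $4c^*\log T+o(\log T)$ | $O(M^2K^2(K+\delta^{-2}))$ |
| `RatchetUCB` (claim mode) | $c^*\log T+O(1)$ | $O(K\log(e+M/K)/\Delta_{\min}+M\Lambda^2)$ |
| Theorem 4.1 ($M\geqslant2K$) | | $\Omega(K\log(e+M/K)/\Delta_{\min}+M)$ |

The closest works are Wang et al. [2023] and Baek and Farias [2021]. The latter showed that, in grouped bandits, optimism assigns the exploration of an arm to the group with the smallest gap and so attains $c^*$ asymptotically. We use the same mechanism. We show that with our index, the total cost of all wrong assignments is bounded, even when several agents have nearly equal gaps.

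Related effects are known for a single learner with a known structure. Hao et al. [2020] and Tirinzoni et al. [2020] give asymptotically optimal algorithms for linear contextual bandits. Sub-logarithmic or bounded regret under favorable structure appears in Hao et al. [2020], Jun and Zhang [2020] and Papini et al. [2021]. These results do not cover private offsets with simultaneous actions, and they do not determine the optimal size of the finite regret in `MA2B-HR`.

Degenne et al. [2018] study one learner who receives free observations from outside at rate $\epsilon$. Their upper and lower bounds have order $\sum_k\log(1/\epsilon)/\Delta_k$, up to iterated logarithms and further gap-dependent terms. Our $\log(e+M/K)$ is the analogue of their $\log(1/\epsilon)$, and our lower bound borrows their idea of testing at an intermediate time. In `MA2B-HR`, however, free observations arrive only once an agent has learned which arm to pull. Controlling this delay is a main part of our analysis.

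Other work has different objectives. Blanchard and Goyal [2025] minimize the largest group regret, up to logarithmic factors. Makridis and Charalambous [2026] prove logarithmic regret over directed networks. Hou et al. [2026] grant a single learner an initial phase without regret.

## 2 MODEL AND NOTATIONS

### 2.1 THE MA2B-HR MODEL

There are arms $\mathcal K=\{1,\dots,K\}$ with $K\geqslant2$, and agents $\mathcal M=\{1,\dots,M\}$. In every round each agent pulls one arm. A pull of arm $k$ by agent $i$ returns an independent Gaussian reward with mean
$$\omega^{(i)}(k)=\mu(k)+\nu^{(i)}(k)$$
and known variance $\sigma^2$, which is $\sigma_1^2+\sigma_2^2$ in Wang et al. [2023]. The value $\mu(k)\in(0,b)$ is unknown, $b$ is known, and only agent $i$ knows $\nu^{(i)}$. Subtracting $\nu^{(i)}(k)$ from the reward gives an *observation* with law $\mathcal N(\mu(k),\sigma^2)$. Agents can broadcast without cost or delay.

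Each agent has a unique optimal arm $k_*^{(i)}$. It lies in the *local arm set*
$$\mathcal K^{(i)}=\{k:\nu^{(i)}(k)+b>\max\nolimits_l\nu^{(i)}(l)\}.$$
Arms in no local set can be discarded, so we assume there are none.

### 2.2 PERFORMANCE METRICS

Let $\Delta^{(i)}(k)=\omega^{(i)}(k_*^{(i)})-\omega^{(i)}(k)$. This gap is less than $2b$ for $k\in\mathcal K^{(i)}$. If agent $i$ pulls $J_t^{(i)}$ in round $t$, the aggregate regret is
$$\mathbb E[\mathrm R_T]=\mathbb E\sum_{t=1}^T\sum_{i=1}^M\Delta^{(i)}(J_t^{(i)}).$$

### 2.3 NOTATIONS RELATED TO FREE EXPLORATION

**Definition 2.1 (Free arms and gaps).** The set of free arms is $\mathcal K^{\rm fr}=\{k_*^{(i)}:i\in\mathcal M\}$. Define
$$\bar\Delta(k)=\min_{i:\,k\in\mathcal K^{(i)}}\Delta^{(i)}(k),\qquad \Delta_{\min}=\min_{i}\min_{k\in\mathcal K^{(i)}\setminus\{k_*^{(i)}\}}\Delta^{(i)}(k).$$
We exclude the trivial case in which all local sets are singletons.

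Wang et al. [2023, Theorem 4.1] show that every policy with subpolynomial regret on all instances satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm R_T]}{\log T}\geqslant c^*:=\sum_{k\notin\mathcal K^{\rm fr}}\frac{2\sigma^2}{\bar\Delta(k)}.\tag{1}$$
The change of measure behind (1) raises $\mu(k)$ by more than $\bar\Delta(k)$. We therefore invoke (1) only when $\mu(k)+\bar\Delta(k)<b$ for all non-free $k$. In that case $\bar\Delta(k)$ is also the minimum gap over all agents, as in their definition, because $k\notin\mathcal K^{(i)}$ implies $\Delta^{(i)}(k)>b-\mu(k)$. Our upper bounds do not need this condition.

## 3 THE RATCHETUCB ALGORITHM

**High-level idea:** All agents compute the same optimistic estimate $U_t(k)$ of $\mu(k)$, and each adds its private offset. As $U_t(k)$ rises with time, the first agent attracted to arm $k$ is the one that loses least by pulling it. That agent's observations then push the index down. Observations can never push the index up, so they cannot attract agents with larger gaps.

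**Construction of the index:** Set $\rho=M/K$ and
$$g(y)=\log(e+y)+\log\log(e+y),\qquad \beta_t(n)=\sigma\sqrt{\frac{2g(\rho t/n)}{n}}.$$
Let $n_t(k)$ be the number of observations of arm $k$ shared before round $t$. Let $\hat\mu_n(k)$ be the mean of the first $n$ shared observations, ordered by round of broadcast, then by sender, then by time of pull. The index and the *quota* of arm $k$ are
$$U_t(k)=\min_{1\leqslant n\leqslant n_t(k)}\{\hat\mu_n(k)+\beta_t(n)\},\qquad q_t(k)=\left\lceil\frac{\sigma^2}{\beta_t(n_t(k))^2}\right\rceil.\tag{2}$$
If $n_t(k)=0$, set $U_t(k)=\infty$ and $q_t(k)=1$. Every term of the minimum uses the current time $t$.

**Arm pulling policy:** All agents use the same one of two modes. *Claim mode* uses the quota to stop agents from crowding onto an uncertain arm. As in `FreeExp`, an agent sends at most one arm index and one observation per round, but here the indices are announced in turn. *Buffer mode* has no announcements and uses the quota to postpone broadcasts.

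---
**Algorithm 1** `RatchetUCB` (for agent $i$ in round $t$)

Compute (2) for all $k\in\mathcal K^{(i)}$. Break ties by any fixed rule.

*Claim mode.*
1. After agents $1,\dots,i-1$ have had their turns, let $\mathcal O$ be the set of $k\in\mathcal K^{(i)}$ with fewer than $q_t(k)$ claims in this round.
2. If $\mathcal O\ne\emptyset$, claim the arm $J_t^{(i)}\in\arg\max_{k\in\mathcal O}\{U_t(k)+\nu^{(i)}(k)\}$ by announcing it. Pull it, and broadcast the observation at the end of the round.
3. If $\mathcal O=\emptyset$, pass, pull any local arm, and discard the observation.

*Buffer mode.*
1. Pull $J_t^{(i)}\in\arg\max_{k\in\mathcal K^{(i)}}\{U_t(k)+\nu^{(i)}(k)\}$ and put the observation in a private buffer for that arm.
2. For every $k$ whose buffer holds at least $q_t(k)/M$ observations, broadcast the buffer and empty it.

---

**Remark 3.1 (Origins of the components).** Bonuses based on $\log(t/n)$ go back to Lai [1987] and to `MOSS` [Audibert and Bubeck, 2009, Degenne and Perchet, 2016]. Iterated-logarithm corrections appear in Ménard and Garivier [2017] and Garivier et al. [2022]. Intersecting confidence bounds is standard in sequential analysis. Communicating when the unshared data become significant is also standard [Wang et al., 2020]. The role of the running minimum here is to assign exploration to the right agent (Lemma A.7).

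## 4 THEORETICAL RESULTS

We first state the lower bound and then the upper bounds. Complete proofs are in Appendix A. Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

**Theorem 4.1 (Regret lower bound when all arms are free).** *Let $M\geqslant2K$, $0<\gamma\leqslant b/3$ and $T\geqslant\sigma^2/\gamma^2$. For every policy there is an instance with $\mathcal K^{\rm fr}=\mathcal K$ and $\Delta_{\min}\geqslant\gamma$ on which*
$$\mathbb E[\mathrm R_T]\geqslant c\left(\frac{\sigma^2K\log(e+M/K)}{\gamma}+bM\right).$$
*This holds even for centralized policies that know $\gamma$ and every $\nu^{(i)}$.*

**Remark 4.2 (Why free arms have a price).** A free arm may receive only one free observation per round, while a mistake about it harms order $M$ agents per round. It is then cheaper to pay for some observations than to wait for the free ones.

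For the upper bounds, define the start-up cost
$$\Gamma(y)=\begin{cases}b\,(K+M\log^2y)&\text{in claim mode},\\ bMK&\text{in buffer mode}.\end{cases}$$

**Theorem 4.3 (Regret upper bound for `RatchetUCB`).** *On every instance, in either mode, and for every $T\geqslant1$,*
$$\begin{aligned}\mathbb E[\mathrm R_T]\leqslant{}&\sum_{k\notin\mathcal K^{\rm fr}}\frac{\sigma^2}{\bar\Delta(k)}\left(2\log\Big(1+\frac{T\bar\Delta(k)^2}{\sigma^2}\Big)+C\log(MK)\right)\\&+C\,\frac{\sigma^2K\log(e+M/K)}{\Delta_{\min}}+C\,\Gamma\big(MK(1+\sigma/\Delta_{\min})\big).\end{aligned}\tag{3}$$
*In particular, $\sup_{T\geqslant1}\big(\mathbb E[\mathrm R_T]-c^*\log T\big)<\infty$.*

**Proof sketch and technical challenges.** A suboptimal pull has one of three causes: the agent's optimal arm has filled its quota, that arm is undervalued, or the pulled arm is overvalued. A boundary-crossing estimate bounds the total cost of undervaluation by $C\sigma^2K/\Delta_{\min}$. Two difficulties remain.

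The first concerns free arms. Such an arm is cheap once it has a constant number of observations per round, but the agent for which it is optimal may be busy exploring other arms. Bounding this delay separately for each arm would lose a factor $\log K$. Distinct free arms are optimal for distinct agents, so we instead charge all the delays together to the total number of suboptimal pulls (Lemma A.5). This also bounds the cost of filled quotas.

The second concerns non-free arms. The coefficient $c^*$ requires almost every pull of arm $k$ to cost almost exactly $\bar\Delta(k)$. When the cheapest agent prefers an accurately estimated arm to $k$, the index $U_t(k)$ cannot be much above $\mu(k)+\bar\Delta(k)$. The index is nonincreasing in the data and concave in time, so this bound persists until the next such round (Lemma A.7). The resulting errors are summable over dyadic time intervals. Wald's identity then gives the sharp number of pulls (Lemmas A.4 and A.8).

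**Theorem 4.4 (Worst-case regret).** *On every instance, in either mode, and for every $T\geqslant1$,*
$$\mathbb E[\mathrm R_T]\leqslant C\sigma\sqrt{MKT}+C\,\Gamma(2MT).$$

**Proposition 4.5 (Communication).** *In buffer mode, the agents together make at most $CMK\log^2(2MT)$ broadcasts in $T$ rounds.*

**Remark 4.6 (Regret optimality).** By (1), the coefficient of $\log T$ in (3) is exact. When all arms are free, the sum in (3) is empty. Theorems 4.1 and 4.3 then determine the minimax regret over the class in Theorem 4.1, up to a factor $\log^2(MK(1+\sigma/\gamma))$ on the $bM$ term. For all sufficiently small $\gamma$ the start-up cost is of lower order, and this minimax regret is
$$\Theta\big(\sigma^2K\log(e+M/K)/\gamma\big).$$
The first term in Theorem 4.4 is also necessary when $b>\sigma$ and $MT\geqslant K$. To see this, take all $\nu^{(i)}=0$ and apply the $\Omega(\sigma\sqrt{Kn})$ single-agent bound with $n=MT$ pulls [Lattimore and Szepesvári, 2020, Theorem 15.2].

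**Remark 4.7 (Comparison to Wang et al. [2023]).** With the Gaussian divergence written out, their Theorem 4.3 gives the bound
$$\sum_{k\notin\mathcal K^{\rm fr}}\frac{8\sigma^2(\log T+4\log\log T)}{\bar\Delta(k)-2\delta}+7bM^2K^2(4K+\delta^{-2}).$$
Here $4\delta$ must be smaller than every difference between two mean rewards of one agent, including differences between suboptimal arms. Bound (3) removes the factor four, the $\log\log T$ term and the parameter $\delta$. For example, let $M=2K$ and $b=\sigma=1$, with all arms free and small gaps. Their guarantee is at least of order $K^4/\Delta_{\min}^2$, while the optimal order is $K/\Delta_{\min}$.

## 5 CONCLUSION

In `MA2B-HR`, one anytime algorithm pays the asymptotic lower bound plus a bounded remainder. When all arms are free, $M\geqslant2K$ and gaps are small, the optimal regret has order $\sigma^2K\log(e+M/K)/\Delta_{\min}$.

Several refinements remain open. The finite regret is optimal over a class of instances, and we do not characterize it instance by instance. We do not show that the squared logarithm in the start-up cost, or the $\log(MK)$ term for non-free arms, is necessary. The universal constants are not optimized. Finally, Proposition 4.5 counts broadcasts, and it would be useful to bound their length as well.

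## A PROOFS

Dividing all rewards by $\sigma$, we assume $\sigma=1$. Write $L(y)=\log(e+y)$, so that $1\leqslant L\leqslant g\leqslant2L$. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

### A.1 PROOF OF THEOREM 4.1

For $i\leqslant K$, let $\nu^{(i)}(i)=0$ and $\nu^{(i)}(l)=-b$ for $l\ne i$. Arm $i$ is then optimal for agent $i$ whatever $\mu$ is, so all arms are free. The other $M-K\geqslant M/2$ agents, called the *crowd*, have $\nu^{(i)}=0$. Fix a policy, and let $R$ be its largest regret at time $T$ over the finitely many instances below. All of them have $\Delta_{\min}\geqslant\gamma$.

Consider $\mu=(2b/3,b/3,\dots,b/3)$ and the vector obtained by swapping its first two entries. The first-round actions have the same law in both instances. Each crowd agent therefore loses at least $b/3$ in the two instances combined, which gives $R\geqslant bM/12$. If $\gamma>1$, then $KL(\rho)/\gamma\leqslant CM\gamma\leqslant CbM$, and the theorem follows.

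Now let $\gamma\leqslant1$ and $t=\lceil\gamma^{-2}\rceil\leqslant\min\{T,2\gamma^{-2}\}$. In instance $1$, let $\mu(1)=b/6+\gamma$ and let all other means be $b/6$. For $k\geqslant2$, instance $k$ differs from instance $1$ only in that $\mu(k)=b/6+2\gamma$.

In instance $1$, every pull of an arm $k\geqslant2$ by an agent other than agent $k$ costs at least $\gamma$. Hence some arm $k\geqslant2$ has at most $t+R/((K-1)\gamma)$ expected pulls in the first $t$ rounds. Put $r=\gamma R/K$. Each pull of this arm contributes $2\gamma^2$ to the divergence, so the chain rule gives $\mathrm{KL}(\mathbb P_1,\mathbb P_k)\leqslant4+4r$ for the first $t$ rounds.

Let $A$ be the event that at least half of the crowd's pulls in these rounds go to arm $1$. The Bretagnolle–Huber inequality [Lattimore and Szepesvári, 2020, Theorem 14.2] states that $\mathbb P_1(A^c)+\mathbb P_k(A)\geqslant\frac12e^{-\mathrm{KL}(\mathbb P_1,\mathbb P_k)}$. Thus
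$$2R\geqslant\frac{(M-K)t\gamma}{2}\big(\mathbb P_1(A^c)+\mathbb P_k(A)\big)\geqslant\frac{M}{8\gamma}e^{-4-4r}.$$
It follows that $e^{5r}\geqslant1+re^{4r}\geqslant1+e^{-4}\rho/16$. Since $\rho\geqslant2$, this gives $r\geqslant cL(\rho)$. Averaging the two lower bounds on $R$ proves the theorem.

These instances have ties among suboptimal arms. If distinct means are required, lower the means of the crowd's suboptimal arms by distinct small amounts. Regret at a fixed horizon is continuous in $\mu$, so the bound persists. ∎

### A.2 REGRET DECOMPOSITION

From now on $\gamma=\Delta_{\min}<2b$. Let $D=1$ in claim mode and $D=M$ in buffer mode. We let the algorithm run forever, and allow real time arguments in $\beta_t$ and in counts up to time $t$. The function $g$ is increasing and concave. Hence $\beta_t(n)$ is decreasing in $n$, and is increasing and concave in $t$.

No decision depends on the value of an unshared observation. We may therefore generate each observation of arm $k$ when it is shared, by reading the next entry of an infinite i.i.d. $\mathcal N(\mu(k),1)$ sequence. This defines $\xi_n(k)=\hat\mu_n(k)-\mu(k)$ for all $n\geqslant1$. Set
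$$Z_t(k)=U_t(k)-\mu(k),\qquad Y_t(k)=\sup_{n\geqslant1}\big(-\xi_n(k)-\beta_t(n)\big)^+.$$
Then $Z_t(k)\geqslant-Y_t(k)$, and $Y_t(k)$ is nonincreasing in $t$.

A pull is *counted* unless its observation is discarded. Let $P_t(k)$ be the number of counted pulls of $k$ in rounds $1,\dots,t$. Omitting the argument $k$, we have
$$q_t\leqslant1+n_t/2,\qquad P_{t-1}\leqslant n_t+2q_t,\qquad P_t\leqslant n_t+2q_t+D.\tag{4}$$
The first inequality follows from $g\geqslant1$. In claim mode, the others follow from $P_{t-1}=n_t$ and $P_t\leqslant n_t+q_t$. In buffer mode, $P_0=0$ and $P_t\leqslant P_{t-1}+M$. For $t\geqslant2$, the buffers together hold fewer than $q_{t-1}$ observations after round $t-1$. Moreover $q_{t-1}\leqslant2q_t$, because $n_{t-1}\leqslant n_t$ and $g(2y)\leqslant2g(y)$. This proves (4).

In claim mode, round $t$ is *full for $k$* if $q_t(k)$ agents claim $k$. In buffer mode no round is full. If $k\in\mathcal K^{(i)}$ and round $t$ is not full for $k$, then agent $i$'s pull is counted and
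$$U_t(J_t^{(i)})+\nu^{(i)}(J_t^{(i)})\geqslant U_t(k)+\nu^{(i)}(k).\tag{5}$$

A suboptimal pull of arm $k$ by agent $i$ in round $t$ has

- *type I* if round $t$ is full for $k_*^{(i)}$;
- *type II* if it does not have type I and $Y_t(k_*^{(i)})>\Delta^{(i)}(k)/2$;
- *type III* otherwise.

By (5) applied to $k_*^{(i)}$, a type III pull is counted and satisfies
$$Z_t(k)\geqslant\Delta^{(i)}(k)-Y_t(k_*^{(i)})\geqslant\Delta^{(i)}(k)/2.\tag{6}$$
The *cost* of a pull is its gap. We convert counts into costs with the identity
$$\Delta=d+\int_d^{2b}\mathbf 1\{\Delta\geqslant x\}\,dx\qquad(d\leqslant\Delta\leqslant2b).\tag{7}$$

### A.3 BASIC ESTIMATES

**Lemma A.1 (Undervaluation).** *For $x>0$, let $\Theta_k(x)=\sup\{t>0:Y_t(k)>x\}$, with $\sup\emptyset=0$. Then $\mathbb E\Theta_k(x)\leqslant C/(\rho x^2)$. Consequently, for every $d>0$, the type II pulls with gap at least $d$ have expected number at most $CK/d^2$ and expected cost at most $CK/d$.*

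*Proof.* Realize $-xn\xi_n(k)$ as $B(nx^2)$ for a standard Brownian motion $B$. If $Y_t(k)>x$, there is $u>0$ such that
$$B(u)>u+\sqrt{2ug(y)},\qquad y=\rho tx^2/u.$$
Let $m=\lfloor g(y)\rfloor\geqslant1$. Since $e^{g(y)}=(e+y)L(y)$, we have $y\leqslant2e^{m+1}/m$.

For $j\in\mathbb Z$, put $v_{m,j}=(1+1/m)^j$ and
$$A_{m,j}=\Big\{\max_{v\leqslant v_{m,j+1}}B(v)\geqslant v_{m,j}+\sqrt{2mv_{m,j}}\Big\}.$$
For the $j$ with $u\in[v_{m,j},v_{m,j+1})$, the event $A_{m,j}$ occurs and $u\leqslant2v_{m,j}$. Hence
$$\rho x^2\Theta_k(x)\leqslant\sum_{m\geqslant1}\sum_{j\in\mathbb Z}\frac{4e^{m+1}}{m}\,v_{m,j}\mathbf 1_{A_{m,j}}.$$

The reflection principle gives $\mathbb P(A_{m,j})\leqslant e^{-w^2/2}/w$, where $w=(\sqrt{v_{m,j}}+\sqrt{2m})/\sqrt{1+1/m}$. Here $w\geqslant\sqrt m$ and $w^2/2\geqslant m-1+\sqrt{mv_{m,j}/2}$. Since $v_{m,j}=(m+1)(v_{m,j}-v_{m,j-1})$,
$$\sum_jv_{m,j}e^{-\sqrt{mv_{m,j}/2}}\leqslant(m+1)\int_0^\infty e^{-\sqrt{mv/2}}\,dv=\frac{4(m+1)}m\leqslant8.$$
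Therefore $\rho x^2\,\mathbb E\Theta_k(x)\leqslant32e^2\sum_{m\geqslant1}m^{-3/2}\leqslant C$.

Agent $i$ makes at most $\Theta_{k_*^{(i)}}(d/2)$ type II pulls with gap at least $d$. Summing over agents and using $M/\rho=K$ bounds their number. Identity (7) bounds their cost. ∎

**Lemma A.2 (Full rounds).** *The number $F_k(t)$ of rounds up to time $t$ that are full for $k$ is at most $C\log(2M)L(\rho t)$.*

*Proof.* Let $G=2g(\rho t)$. In a full round $s\leqslant t$, with $n=n_s(k)$,
$$M\geqslant q_s(k)\geqslant\max\{1,n/G\}\geqslant(n+G)/(2G).$$
So $G\leqslant n+G\leqslant G(M+1)$ at the start of this round, and the round multiplies $n+G$ by at least $1+1/(2G)$. Hence $F_k(t)\leqslant1+4G\log(M+1)$. ∎

To handle type III pulls, define
$$\begin{aligned}N_k(t,x)&=\sup\{P_s(k):s\leqslant t,\ Z_s(k)\geqslant x\},\\ V_k(x)&=\sup\{n\geqslant1:\xi_n(k)\geqslant x\},\\ T_k&=\sup\{t\in\mathbb N^+:n_t(k)<t/4\}.\end{aligned}$$
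The variable $N_k(t,x)$ bounds the number of counted pulls of $k$ in rounds $s\leqslant t$ with $Z_s(k)\geqslant x$. Ville's inequality for the martingale $\exp(xn\xi_n(k)-nx^2/2)$ gives $\mathbb P(V_k(x)\geqslant v)\leqslant e^{-vx^2/2}$. Thus
$$\|V_k(x)\|_2\leqslant3/x^2.\tag{8}$$
Let $W_k(t,d)$ be the total cost of the type III pulls of $k$ up to time $t$ whose gap is at least $d$.

**Lemma A.3 (Coarse count).** *For $t\geqslant1$, $x>0$ and $0<d\leqslant2b$,*
$$N_k(t,x)\leqslant32L(\rho tx^2)/x^2+2V_k(x/2)+3D,\tag{9}$$
$$\|W_k(t,d)\|_2\leqslant C\big(L(\rho td^2)/d+bD\big),\tag{10}$$
$$\mathbb EW_k(\infty,d)\leqslant C\big(\mathbb EL(4\rho+\rho T_kd^2)/d+bD\big).\tag{11}$$

*Proof.* Suppose $Z_s(k)\geqslant x$, and put $n=n_s(k)$. Then
$$n\leqslant V_k(x/2)\quad\text{or}\quad\beta_s(n)\geqslant x/2,\tag{12}$$
where the first case includes $n=0$. In the second case, $nx^2\leqslant16L(\rho s/n)$. Treating $nx^2\leqslant1$ and $nx^2>1$ separately gives $nx^2\leqslant16L(\rho sx^2)$. By (4), $P_s(k)\leqslant2n+3D$, which proves (9).

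If $s>T_k$, then $s/n\leqslant4$, so the second case gives $nx^2\leqslant16L(4\rho)$. Hence (9) also holds for $N_k(\infty,x)$, with $L(4\rho+\rho T_kx^2)$ in place of $L(\rho tx^2)$.

By (6) and (7),
$$W_k(t,d)\leqslant dN_k(t,d/2)+\int_d^{2b}N_k(t,x/2)\,dx.$$
For $a,a'\geqslant0$ and $x\geqslant d$, we have $L(a+a'x^2)\leqslant L(a+a'd^2)+2\log(x/d)$. Therefore
$$\int_d^\infty L(a+a'x^2)\,x^{-2}dx\leqslant\big(L(a+a'd^2)+2\big)/d.$$
Together with (8) and Minkowski's inequality, this proves (10) and (11). ∎

**Lemma A.4 (Sharp count).** *Fix $k$, $t\geqslant1$ and $x>0$, and let $h=1+L(\rho tx^2)$. There is a random integer $\tau>h/x^2$ such that*
$$\mathbb E\tau\leqslant(2h+6)/x^2+1,\qquad N_k(t,x)\leqslant\tau+8/x^2+V_k(x/2)+3D.$$

*Proof.* The random walk $\ell_n=nx^2/2-xn\xi_n(k)$ has increments $\zeta\sim\mathcal N(x^2/2,x^2)$. Let $n_0=\lfloor h/x^2\rfloor$ and $\tau=\min\{n>n_0:\ell_n>h\}$.

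Lorden [1970] shows that a random walk with i.i.d. increments $\zeta$ of positive mean overshoots any level $a\geqslant0$ by at most $\mathbb E[(\zeta^+)^2]/\mathbb E\zeta$ in expectation. By Wald's identity, our walk needs at most $(2a+4)/x^2+1$ expected steps to gain more than $a$.

Apply this after step $n_0$, with $a=(h-\ell_{n_0})^+$. Since
$$\mathbb E(\ell_{n_0}-h)^+\leqslant\mathbb Ee^{\ell_{n_0}-h}=e^{n_0x^2-h}\leqslant1,$$
we have $\mathbb Ea\leqslant h-n_0x^2/2+1$. The bound on $\mathbb E\tau$ follows.

With $y=\rho tx^2$,
$$e^{g(y/h)}\leqslant(e+y/h)L(y)\leqslant eL(y)+y\leqslant2(e+y)\leqslant e^h.$$
As $\rho t/\tau<y/h$, this gives $\beta_t(\tau)\leqslant\sqrt{2h/\tau}$. Also, $\ell_\tau>h$ implies
$$x-\xi_\tau(k)>\frac x2+\frac h{\tau x}\geqslant\sqrt{2h/\tau}.$$
Thus $\xi_\tau(k)+\beta_s(\tau)<x$ for every $s\leqslant t$.

By the minimum in (2), any round $s\leqslant t$ with $Z_s(k)\geqslant x$ has $n_s(k)<\tau$. In such a round, (12) gives $q_s(k)\leqslant1+4/x^2+V_k(x/2)/2$. Now apply (4). ∎

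### A.4 REGRET DUE TO FREE ARMS

**Lemma A.5 (Joint bound on the delays).** *Let $t_0=12(D+\gamma^{-2})$. For all $z\geqslant1$,*
$$\sum_{k\in\mathcal K^{\rm fr}}\mathbb P(T_k\geqslant zt_0)\leqslant CKL(\rho)/\sqrt z.$$

*Proof.* Let $S_i(t)$ count agent $i$'s pulls of types II and III up to time $t$. Lemma A.1, (6), (8) and (9) give
$$\sum_i\mathbb ES_i(t)\leqslant CK\big(L(\rho t\gamma^2)/\gamma^2+D\big).$$
Since $L(\rho zt_0\gamma^2)\leqslant L(\rho)+\log z+3+D\gamma^2$, it follows that
$$\sum_i\mathbb ES_i(zt_0)\leqslant CKL(\rho)\,t_0\sqrt z.\tag{13}$$

For each free arm $k$, choose an agent $o(k)$ whose optimal arm is $k$. These agents are distinct. A round without a counted pull of $k$ is not full for $k$, so in that round $o(k)$ makes a pull of type II or III. By (4),
$$S_{o(k)}(t)\geqslant t-1-P_{t-1}(k)\geqslant t-3-2n_t(k).$$
If $t\geqslant12$ and $n_t(k)<t/4$, the right side exceeds $t/4$.

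Consequently, $T_k\geqslant zt_0$ implies $S_{o(k)}(2^{j+1}zt_0)\geqslant2^jzt_0/4$ for some integer $j\geqslant0$. Markov's inequality, the distinctness of the $o(k)$, and (13) give
$$\sum_{k\in\mathcal K^{\rm fr}}\mathbb P(T_k\geqslant zt_0)\leqslant\sum_{j\geqslant0}\frac{CKL(\rho)\sqrt{2^{j+1}z}}{2^jz}\leqslant\frac{CKL(\rho)}{\sqrt z}.\qquad∎$$

**Lemma A.6 (Cost of free arms and of filled quotas).** *Over all time, the type III pulls of free arms have expected cost at most $CK(L(\rho)/\gamma+bD)$. In claim mode, the type I pulls have expected cost at most $CbM\Lambda^2$, where $\Lambda=\log(MK(1+1/\gamma))$.*

*Proof.* Integrating Lemma A.5 against $dz/z$ on $[1,\infty)$ gives
$$\sum_{k\in\mathcal K^{\rm fr}}\mathbb E\log^+(T_k/t_0)\leqslant CKL(\rho).$$
Moreover,
$$L(4\rho+\rho T_k\gamma^2)\leqslant L(\rho)+3+D\gamma^2+\log^+(T_k/t_0).$$
Summing (11) with $d=\gamma$ over the free arms, and using $\gamma<2b$, proves the first claim.

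Now consider claim mode and a free arm $k$. If a round $t>T_k$ is full for $k$, then $M\geqslant q_t(k)\geqslant t/(8g(4\rho))$. So no round after $\max\{T_k,8Mg(4\rho)\}$ is full for $k$. By Lemma A.2,
$$F_k(\infty)\leqslant C\log(2M)\big(\log(2M)+\log T_k\big).$$
Lemma A.5 with $D=1$ gives
$$\mathbb E\log T_k\leqslant\log t_0+\int_1^\infty\min\{1,CKL(\rho)z^{-1/2}\}\,\frac{dz}z\leqslant C\Lambda.$$
Agent $i$ makes at most $F_{k_*^{(i)}}(\infty)$ type I pulls, each of cost at most $2b$. Summing over agents proves the second claim. ∎

### A.5 REGRET DUE TO NON-FREE ARMS

Fix $k\notin\mathcal K^{\rm fr}$. Put $d=\bar\Delta(k)$ and $\lambda=\log(MK)$. For integers $m\geqslant0$, define
$$z_m=(MK)^42^m,\qquad u_m=(1+d^{-2})z_m,\qquad\epsilon_m=2^{-m/10}/4.$$

**Lemma A.7 (The cheapest agent holds the index down).** *For each $m$ there is an event $\mathcal G_m$ with $\mathbb P(\mathcal G_m^c)\leqslant C\epsilon_m^2$ on which*

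1. *$Y_t(l)\leqslant\epsilon_md$ for all arms $l$ and all $t\geqslant u_m/2$;*
2. *$Z_t(k)\leqslant(1+7\epsilon_m)d$ for all rounds $t\in(u_m,u_{m+1}]$.*

*Proof.* We drop the subscript $m$. Choose an agent $j$ with $k\in\mathcal K^{(j)}$ and $\Delta^{(j)}(k)=d$. Call a round $s\leqslant2u$ *exceptional* if it is full for $k$, or if agent $j$ makes a counted pull of an arm $l$ with $Z_s(l)\geqslant\epsilon d$. The number $H$ of exceptional rounds satisfies
$$H\leqslant F_k(2u)+\sum_lN_l(2u,\epsilon d).$$
Define
$$\mathcal G=\{\max\nolimits_lY_{u/2}(l)\leqslant\epsilon d\}\cap\{H\leqslant\epsilon u\}.$$
Property 1 holds on $\mathcal G$ because $Y_t$ is nonincreasing.

By Lemmas A.1–A.3 and Markov's inequality,
$$\mathbb P(\mathcal G^c)\leqslant\frac{CK}{\rho u\epsilon^2d^2}+\frac C{\epsilon u}\left(\log(2M)L(2\rho u)+\frac{KL(2\rho ud^2)}{\epsilon^2d^2}+KD\right).$$
Both $u$ and $ud^2$ are at least $z$, and $L(2\rho y)\leqslant C\sqrt{My}$ for $y\geqslant1$. Hence
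$$\mathbb P(\mathcal G^c)\leqslant C\epsilon^{-3}(MK)^2z^{-1/2}=C\epsilon^{-3}2^{-m/2}\leqslant C\epsilon^2.$$

For property 2, work on $\mathcal G$ and fix a round $t\in(u,2u]$. The interval $[t-\epsilon u,t]$ contains more than $\epsilon u$ rounds, so it contains a round $s$ that is not exceptional. Note that $s>3u/4$. With $l=J_s^{(j)}$, inequality (5) gives
$$Z_s(k)+\omega^{(j)}(k)\leqslant Z_s(l)+\omega^{(j)}(l)<\epsilon d+\omega^{(j)}(k_*^{(j)}).$$
Thus $Z_s(k)<(1+\epsilon)d$, and in particular $n_s(k)\geqslant1$.

The function
$$\phi(v)=\min_{1\leqslant n\leqslant n_s(k)}\{\xi_n(k)+\beta_v(n)\}$$
is nondecreasing and concave in $v$. It satisfies $\phi(s)=Z_s(k)$ and $\phi(u/2)\geqslant-\epsilon d$. Since $n_t(k)\geqslant n_s(k)$, we also have $Z_t(k)\leqslant\phi(t)$. Concavity now yields
$$\begin{aligned}Z_t(k)&\leqslant\phi(s)+\frac{t-s}{s-u/2}\big(\phi(s)-\phi(u/2)\big)\\&\leqslant(1+\epsilon)d+4\epsilon(1+2\epsilon)d\leqslant(1+7\epsilon)d.\qquad∎\end{aligned}$$

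**Lemma A.8 (Cost of a non-free arm).** *For every $T\geqslant1$,*
$$\mathbb EW_k(T,d)\leqslant\frac{2\log(1+Td^2)+C\lambda}{d}+CbD.$$

*Proof.* Every pull of $k$ has gap at least $d$. Call its gap minus $d$ its *surplus*. Let $Q$ be the number of type III pulls of $k$ up to time $T$. Then $W_k(T,d)$ equals $dQ$ plus the total surplus of these pulls. We will use
$$L(\rho u_md^2)\leqslant C(\lambda+m)+d^2.\tag{14}$$

*Step 1: the surplus.* By (10), (14) and $d<2b$,
$$\|W_k(u_m,d)\|_2\leqslant C\big((\lambda+m)/d+bD\big).$$
The surplus up to time $u_0$ is at most $W_k(u_0,d)$. On $\mathcal G_m$, (6) and Lemma A.7 show that each type III pull of $k$ in $(u_m,u_{m+1}]$ has gap at most $(1+8\epsilon_m)d$. The surplus in this interval is therefore at most $(8\epsilon_m+\mathbf 1_{\mathcal G_m^c})W_k(u_{m+1},d)$.

By the Cauchy–Schwarz inequality, the expected total surplus is at most
$$C\Big(\frac\lambda d+bD\Big)+C\sum_{m\geqslant0}\epsilon_m\Big(\frac{\lambda+m+1}d+bD\Big)\leqslant C\Big(\frac\lambda d+bD\Big).$$

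*Step 2: the number of pulls.* Let $h_0=L(\rho Td^2)$, and let $m$ be the least index with $\epsilon_m\leqslant1/h_0$. Then $m\leqslant1+10\log_2h_0$.

Apply Lemma A.4 with $t=T$ and $x=(1-\epsilon_m)d$. Since $3d/4\leqslant x\leqslant d$, its parameter $h$ lies in $[h_0,h_0+1]$. Using $(1-\epsilon_m)^{-2}\leqslant1+4\epsilon_m$, we obtain
$$\tau>h_0/d^2,\qquad\mathbb E\tau\leqslant(2h_0+C)/d^2+1.\tag{15}$$

If $Q>0$, let $s\leqslant T$ be the last round with a type III pull of $k$. Then $Q\leqslant P_s(k)$ and $Z_s(k)\geqslant d/2$. Three cases cover all outcomes.

- *Case $s\leqslant u_m$.* By (9) and (14), for a universal constant $C_1$,
$$Q\leqslant N_k(u_m,d/2)\leqslant C_1(\lambda+m)/d^2+2V_k(d/4)+CD.$$
The bound on $m$ gives $C_1m\leqslant h_0+C$. By (15), $Q\leqslant\tau+C\lambda/d^2+2V_k(d/4)+CD$.

- *Case $s>u_m$ and $\mathcal G_m$ holds.* By (6) and property 1 of Lemma A.7, $Z_s(k)\geqslant x$. Lemma A.4 gives $Q\leqslant N_k(T,x)\leqslant\tau+C/d^2+V_k(d/4)+3D$.

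- *Case $\mathcal G_m$ fails.* We still have $Q\leqslant N_k(T,d/2)$. By (8), (9) and the Cauchy–Schwarz inequality,
$$\mathbb E[Q\mathbf 1_{\mathcal G_m^c}]\leqslant C\epsilon_m(h_0/d^2+D)\leqslant C(d^{-2}+D).$$

The first two cases give $Q\leqslant\tau+C\lambda/d^2+2V_k(d/4)+CD$ on $\mathcal G_m$. With the third case, (8) and (15), this yields
$$\mathbb EQ\leqslant(2h_0+C\lambda)/d^2+CD.$$
Finally, $h_0\leqslant\log(1+Td^2)+L(\rho)$ and $L(\rho)\leqslant C\lambda$. Multiplying by $d$ and adding Step 1 proves the lemma. ∎

### A.6 PROOFS OF THEOREM 4.3, THEOREM 4.4 AND PROPOSITION 4.5

*Proof of Theorem 4.3.* Agents pull only local arms, so every suboptimal pull has gap at least $\gamma$. Lemma A.1 bounds the expected cost of type II pulls by $CK/\gamma$. Lemma A.6 covers type III pulls of free arms and type I pulls, the latter occurring only in claim mode. Lemma A.8 covers type III pulls of each non-free arm. The terms involving $b$ total at most $C\Gamma(MK(1+1/\gamma))$. Adding these bounds and restoring $\sigma$ gives (3). The last assertion follows from $\log(1+Ta)\leqslant\log T+\log(1+a)$ for $a\geqslant0$. ∎

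*Proof of Theorem 4.4.* Let $d=(\rho T)^{-1/2}$, so that $MTd=K/d=\sqrt{MKT}$. Pulls with gap below $d$ cost at most $MTd$ in total. If $d>2b$, there are no other pulls. Otherwise, Lemma A.1 and (10) bound the expected cost of the remaining pulls of types II and III by $CK(1/d+bD)$. In claim mode, Lemma A.2 bounds the cost of type I pulls by $CbM\log(2M)L(\rho T)\leqslant CbM\log^2(2MT)$. ∎

*Proof of Proposition 4.5.* Fix an arm $k$ and let $G=2Mg(\rho T)$. A broadcast for $k$ in round $t\leqslant T$ contains at least
$$\max\{1,n_t(k)/G\}\geqslant(n_t(k)+G)/(2G)$$
observations. If round $t$ has $a_t\leqslant M$ such broadcasts, it multiplies $n_t(k)+G$ by at least $1+a_t/(2G)\geqslant e^{a_t/(4G)}$. Since $n_1(k)=0$ and $n_{T+1}(k)\leqslant MT$,
$$\sum_{t\leqslant T}a_t\leqslant4G\log(1+T)\leqslant CM\log^2(2MT).$$
Summing over arms completes the proof. ∎
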